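\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\algorithmicrequire}{\textbf{input}}

\title{A Simple Provable Tensor Method for\\ Mixtures of Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Sedghi, Janzamin and Anandkumar that a mixture of
generalized linear models (GLM) can be learnt by decomposing the cross-moment of
the response and the third order score function. We give a short, self-contained
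proof. Its core is one application of the Cauchy--Schwarz inequality: a slice of
the moment tensor whose four-row Gaussian sketch is nearly of rank one is itself
close to a single component. The proof needs no whitening, power iteration,
eigenvalue gap or matrix concentration. It gives the stated dependence of the
sample complexity on the dimension, the number of components and the accuracy.
The stated dependence $s_{\min}^{-2}$ on the least singular value of the weight
matrix is false in general. We prove the theorem with $s_{\min}^{-4}$, and show
that no estimator improves this exponent.
\end{abstract}

\section{Introduction}

In a generalized linear model (GLM), the mean response is an activation function
applied to an affine function of the input. In a mixture of GLMs, a hidden variable
decides which of several such models produces each sample. The likelihood of a
mixture is not concave, so local search need not find the true parameters.

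Sedghi, Janzamin and Anandkumar~\cite{SJA} use the method of moments instead. They
correlate the response with a score function of the input, and obtain a tensor whose
rank-one components are the weight vectors. This step is an integration by parts.
The difficult step is to decompose the tensor when only a noisy estimate is
available. For this they appeal to the analysis of the tensor power
method~\cite{AGHKT,AGJ}, with whitening and an SVD-based initialization. The
simplest alternative we know is the perturbation analysis of Jennrich's
algorithm~\cite{GVX,BCMV,Moitra}. Both routes follow the noise through a rank
truncation, a matrix inversion and an eigenvector computation.

Is it necessary to follow the noise in this way? We show that it is enough to
\emph{test} slices of the tensor. Every component supplies a slice that passes the
test, and every slice that passes reveals a component.

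\subsection{Summary of Result}

Let $d$ be the input dimension, and let $U=[u_1|\dots|u_r]$ be the weight matrix,
of full column rank. For this summary, take unit weight vectors and mixing
probabilities of order $1/r$, and treat the expected third derivatives of the
activation and the moments of the response as constants. The formal statements make
these dependences explicit.

\begin{theorem}[Informal Result]\label{thm:informal}
For any sufficiently regular input density, decomposing $\E[y\cdot\Sc_3(x)]$ recovers
the weight vectors up to scaling, in polynomial time. For Gaussian input,
\[
n=\tilde O\left(\frac{d^3r^4}{\epsilon^2s_{\min}^4(U)}\right)
\]
samples give error at most $\epsilon$ for every weight vector, with high
probability. The exponent of $s_{\min}(U)$ cannot be lowered.
\end{theorem}

This is the main theorem of~\cite{SJA} (Theorems~1, 4 and~5 there) with one
correction: their denominator has $s_{\min}^2(U)$. We do not prove that version,
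because Theorem~\ref{thm:lower} refutes it, already for three logistic classifiers in
$\R^3$. A matrix with unit columns and condition number $\kappa$ satisfies
$s_{\min}^{-4}\le\kappa^2s_{\min}^{-2}$. So the bound of~\cite{SJA} does follow as
printed if its hidden constant may depend on $\kappa$, and such a dependence is
unavoidable.

Our moment tensor and non-degeneracy conditions are those of~\cite{SJA}. Our
decomposition routine is different, and we make no claim about their power
iteration. The routine is chosen for the brevity of its analysis rather than for
speed. It takes as inputs lower bounds on the least singular value and on the
coefficients of the tensor, the same quantities that determine the sample size.

\subsection{Overview of Techniques}

\paragraph{Guessing in four dimensions: }
Let $G$ be a $4\times d$ Gaussian matrix. We cannot enumerate the directions in
$\R^d$, but we can enumerate the possible directions $t$ of $Gu_j\in\R^4$. Given
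$t$, we ask for a slice $X$ of the tensor such that the columns of $GX$ are nearly
parallel to $t$. The residual is linear in $X$, so this is a least squares problem.
The slice $u_ju_j^\top$ solves it.

\paragraph{Angles cancel: }
Every slice has the form $\sum_ic_iu_iu_i^\top$. Its $i$-th term moves it away from
the multiples of $u_ju_j^\top$ in proportion to $|c_i|\sin\angle(u_i,u_j)$. The same
term adds to the residual in proportion to the same quantity. Hence the residual
controls the error, and no gap has to be estimated. This is Lemma~\ref{lem:key}. We
use four rows because four is the least number for which the ratio of the two effects
has a finite second moment.

\section{Problem Formulation}

\paragraph{Notations: }
We write $[r]=\{1,\dots,r\}$, $e_i$ for the basis vectors, $\|\cdot\|$ for the
Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $A^+$ for the
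pseudoinverse. For nonzero vectors $a,b$, put
\[
P_a=aa^\top/\|a\|^2,\qquad Q_a=I-P_a,\qquad
D(a,b)=\|P_a-P_b\|_F=\sqrt2\,\sin\angle(a,b).
\]
Thus $D$ is a metric on lines, and
\begin{equation}\label{eq:sine}
\|Q_ba\|=\|a\|\,D(a,b)/\sqrt2 .
\end{equation}
For unit vectors, $\min_\pm\|a\pm b\|\le D(a,b)$. For finite lists, $D(L,L')$ is the
Hausdorff distance: it is at most $\epsilon$ when each member of either list is within
$\epsilon$ of a member of the other.

\paragraph{Tensor slices: }
For $T\in\R^{d\times d\times d}$ and $v\in\R^d$, the slice $T(v)$ is the matrix with
entries $\sum_kT_{ijk}v_k$. If $T=\sum_j\lambda_ja_j^{\otimes3}$ with unit vectors
$a_j$, then
\begin{equation}\label{eq:slice}
T(v)=\sum_j\lambda_j\inner{a_j,v}P_{a_j}.
\end{equation}

\subsection{Learning Problem}\label{sec:model}

We observe independent copies of $(x,y)\in\R^d\times\R$. The input $x$ has density
$p$, whose score function $\Sc_3(x)=-\nabla^{(3)}p(x)/p(x)$ is known. A hidden
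variable $h$, independent of $x$, equals $e_j$ with probability $w_j$, and
\[
\E[y\mid x,h=e_j]=g_j(\inner{u_j,x}),\qquad\text{so that}\qquad
f(x):=\E[y\mid x]=\sum_{j\in[r]}w_jg_j(\inner{u_j,x}).
\]
A mixture of GLMs with activation $g$ and biases $b_j$ is the case $g_j(z)=g(z+b_j)$.

As in~\cite{SJA}, we assume enough regularity to integrate by parts without boundary
terms. Precisely, the $g_j$ are $C^3$, the density is $C^3$ on the open set
$\Omega=\{p>0\}$, and $\rho_j:=\E[g_j'''(\inner{u_j,x})]$ exists. The products
$\partial^\alpha f\,\partial^\beta p$ are integrable on $\Omega$ when
$|\alpha|+|\beta|=3$, and $\int_\Omega\nabla(\partial^\alpha f\,\partial^\beta p)=0$
when $|\alpha|+|\beta|=2$. For Gaussian input this holds whenever the $g_j$ and their
first three derivatives grow at most exponentially.

The non-degeneracy conditions are that $U$ has full column rank and $w_j\rho_j\ne0$
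for all $j$. Put
\[
a_j=u_j/\|u_j\|,\qquad A=[a_1|\dots|a_r],\qquad \lambda_j=w_j\rho_j\|u_j\|^3,
\]
and fix bounds $0<\lambda\le\min_j|\lambda_j|$ and $0<s\le s_{\min}(A)$. Note that
$s\le1$. We also write $A$ for the list $\{a_1,\dots,a_r\}$. To recover the weight
vectors up to scaling is to approximate this list in the distance $D$.

\section{Learning under Gaussian Input}\label{sec:gauss}

We begin with $x\sim\Nc(0,I_d)$, for which
\begin{equation}\label{eq:hermite}
\Sc_3(x)_{ijk}=x_ix_jx_k-x_i\delta_{jk}-x_j\delta_{ik}-x_k\delta_{ij}.
\end{equation}
We treat exact moments first, and then samples.

\subsection{Warm-up: exact moments}

\begin{lemma}[Moment form]\label{lem:moment}
We have $M_3:=\E[y\cdot\Sc_3(x)]=\sum_{j\in[r]}\lambda_ja_j^{\otimes3}$.
\end{lemma}

\begin{theorem}[Exact recovery]\label{thm:exact}
Let $\theta,\theta'$ be independent standard Gaussian vectors. Almost surely,
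$M_3(\theta)M_3(\theta')^+$ has $r$ distinct nonzero eigenvalues, and their
eigenvectors are $u_1,\dots,u_r$ up to scaling.
\end{theorem}

The lemma is from~\cite{JSA,SJA}, and the theorem is Jennrich's
argument~\cite{Harshman,LRA}. We reprove both in Appendix~\ref{app:exact}. The
finite sample analysis does not use Theorem~\ref{thm:exact}.

\subsection{Learning from samples}

The main step is a guarantee for noisy tensors. Procedure~\ref{proc:scan} and its
complete analysis are in Appendix~\ref{app:tensor}.

\begin{theorem}[Robust decomposition]\label{thm:robust}
Let $T=\sum_{j\in[r]}\lambda_ja_j^{\otimes3}$, where the $a_j$ are unit vectors,
$|\lambda_j|\ge\lambda>0$ and $s_{\min}(A)\ge s>0$. Let $0<\epsilon\le1$, and let $\hT$
be a symmetric tensor with
\[
\|\hT-T\|_F\le\frac{\epsilon\lambda s^2}{1000\,r}.
\]
With probability at least $7/9$, Procedure~\ref{proc:scan} returns a list $L$ of at
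most $r$ unit vectors with $D(L,A)\le\epsilon$.
\end{theorem}

Algorithm~\ref{alg:main} applies the procedure to empirical moments and takes a
majority vote.

\begin{algorithm}[ht]
\caption{Learning a mixture of GLMs}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $k$ batches of $m$ samples each; parameters $r,\lambda,s,\epsilon$.
\STATE In each batch, form $\widehat M_3=\frac1m\sum_iy_i\cdot\Sc_3(x_i)$ and run
Procedure~\ref{proc:scan} on it with accuracy $\epsilon/3$.
\RETURN one of the $k$ lists that is within $2\epsilon/3$ of more than half of them,
if there is one.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Sample Complexity]\label{thm:gauss}
Let $0<\epsilon\le1$, $0<\delta<1$, and $n=km$, where
\[
k=\lceil18\ln(1/\delta)\rceil,\qquad
m\ge C\,\frac{\sqrt{\E[y^4]}\;d^3r^2}{\epsilon^2\lambda^2s^4}
\]
and $C$ is an absolute constant. With probability at least $1-\delta$,
Algorithm~\ref{alg:main} returns a list $L$ of at most $r$ unit vectors with
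$D(L,A)\le\epsilon$. In particular, each $j\in[r]$ has an estimate $\hat u_j\in L$ with
$\min_\pm\|a_j\pm\hat u_j\|\le\epsilon$.
\end{theorem}

See Appendix~\ref{app:sample} for the proof. Taking $\lambda=\Omega(1/r)$ gives the
bound in Theorem~\ref{thm:informal}.

\paragraph{Remark: One estimate per component: }
Two components can share an estimate only if they are within $2\epsilon$ of each
other. If no two are that close, $L$ has exactly $r$ members and $j\mapsto\hat u_j$ is
a bijection. This is always so for $\epsilon\le s/2$, since
$D(a_i,a_j)=\sqrt2\,\|a_i-\inner{a_i,a_j}a_j\|\ge\sqrt2\,s$.

\subsection{Dependence on the least singular value}

The next result plays no part in the upper bound. It shows why the statement
in~\cite{SJA} has to be corrected.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $0<s\le1/2$ and $0<\epsilon\le s/4$. Consider the mixtures with $d=r=3$, Gaussian
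input, $y\in\{-1,1\}$, $g=\tanh$, zero biases, $w_j=1/3$, unit weight vectors and
$s_{\min}(U)=s$. In all of them, every $\rho_j$ equals the same nonzero absolute
constant. Suppose that, for each such mixture, an estimator using $n$ samples returns
a vector within Euclidean distance $\epsilon$ of one of the $\pm u_j$ with probability
at least $2/3$. Then $n\ge c/(\epsilon^2s^4)$ for an absolute constant $c>0$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. At $\epsilon=s/4$, the theorem demands
$\Omega(s^{-6})$ samples, whereas the bound printed in~\cite{SJA} is
$\tilde O(s^{-4})$.

\section{Learning under General Input Distribution}

The upper bounds above use the Gaussian law only to estimate one second moment.

\begin{theorem}[Recovery and sample complexity under general input]\label{thm:general}
Lemma~\ref{lem:moment} and Theorem~\ref{thm:exact} hold for every input density allowed
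in Section~\ref{sec:model}. If $V:=\E[y^2\|\Sc_3(x)\|_F^2]$ is finite, the conclusion
of Theorem~\ref{thm:gauss} holds with the same $k$ and with
\[
m\ge10^8\,\frac{V\,r^2}{\epsilon^2\lambda^2s^4}.
\]
\end{theorem}

The proof is in Appendices~\ref{app:exact} and~\ref{app:sample}.

\paragraph{Remark: Matricized form: }
Let $H_3(x)\in\R^{d\times d^2}$ be the matricization of $\Sc_3(x)$. If $|y|\le1$, then
$V\le\E\tr(H_3H_3^\top)\le d\,\E\|H_3H_3^\top\|$. The corresponding factor
in~\cite{SJA} is $d^{1.5}\,\E\|H_3H_3^\top\|$.

\paragraph{Remark: Linear regression and nonlinear transformations: }
The two extensions in~\cite{SJA} are special cases. Suppose that, given $h=e_j$, we have
$y=\inner{u_j,x}+b_j+\xi$, with noise $\xi$ independent of $x$ and of finite third
moment. Then $\E[y^3\mid x,h=e_j]$ is a monic cubic in $\inner{u_j,x}$. The theorems
therefore apply to the response $y^3$, with $\rho_j=6$. If the model is a mixture of
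GLMs in a known feature vector $\phi(x)$, they apply to the input $\phi(x)$ and its
score function. In each case the regularity and moment conditions refer to the new
pair of variables.

\section{Related Works}

\textbf{Score functions and mixtures: }
The moment identity extends Stein's identity~\cite{Stein}. Its higher order form is in
Janzamin et al.~\cite{JSA}, and its use for GLM mixtures is due to~\cite{SJA}. Chaganty
and Liang~\cite{CL} had earlier learnt regression mixtures from powers of the response.

\textbf{Robust tensor decomposition: }
The power method is analyzed in~\cite{AGHKT,AGJ}. Robust versions of Jennrich's
algorithm are given by Goyal et al.~\cite{GVX}, Bhaskara et al.~\cite{BCMV},
Moitra~\cite{Moitra}, and Koiran and Saha~\cite{KS}. The standard analysis estimates
the span of the components, bounds the least singular value of a random slice, perturbs
its inverse, separates the eigenvalues of a quotient of slices, and perturbs the
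eigenvectors of that non-normal matrix. We keep Jennrich's idea of using a few random
contractions, but need none of these five steps. The shorter argument also yields the
explicit powers of $r$ and $s$ required in Theorem~\ref{thm:informal}, whereas
\cite[Theorem~2.3]{BCMV}, for instance, is stated with an unspecified polynomial.
Jennrich's algorithm is considerably faster than our procedure.

\textbf{Joint eigenvalue problems: }
Two works are closest to our argument. Without noise, our test asks for a joint
generalized eigenpair of four slices in the sense of Evert and De
Lathauwer~\cite{ED}. They prove Bauer--Fike bounds for such eigenvalues in the chordal
metric, in order to study the existence of best low rank approximations. He and
Kressner~\cite[Lemma~12]{HK} use the fact that gaps cancel in the ratio of a difference
to its random projection. They combine it with a first order perturbation expansion to
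bound an off-diagonal error. Lemma~\ref{lem:key} uses the same cancellation in an
inequality that holds for all slices at once and has no remainder term.

\textbf{Other borrowed ideas: }
Scanning a low dimensional parameter for a small residual is the principle of
MUSIC~\cite{Schmidt}. Chen and Rademacher~\cite{CR} search for vectors that nearly
annihilate some components of a tensor. Kileel and Pereira~\cite{KP}, among others,
find components as rank-one elements of a subspace. The majority vote goes back to
Nemirovski and Yudin; see Hsu and Sabato~\cite{HS}. The lower bound is Le Cam's
two-point method, applied in the usual way to mixtures with matching low order moments.

\section{Conclusion}

The guarantee for learning GLM mixtures follows from integration by parts, a variance
computation and one inequality about slices. The dependence on $\epsilon$ and
$s_{\min}(U)$ obtained in this way is optimal. We do not claim optimality in $d$ or
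$r$. It would be of interest to remove the enumeration while keeping the proof as short.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:moment} and Theorem~\ref{thm:exact}}\label{app:exact}

Let the input be as in Section~\ref{sec:model}. Three integrations by parts and the
chain rule give
\[
M_3=-\int_\Omega f\,\nabla^{(3)}p=\int_\Omega p\,\nabla^{(3)}f
=\sum_jw_j\rho_j\,u_j^{\otimes3}=\sum_j\lambda_ja_j^{\otimes3}.
\]
Since $A$ has full column rank, \eqref{eq:slice} gives
$M_3(\theta)M_3(\theta')^+=A\Diag\big(\inner{a_j,\theta}/\inner{a_j,\theta'}\big)A^+$
almost surely. No two $a_j$ are parallel, so the ratios are almost surely distinct and
nonzero. \qed

\subsection{Proof of Theorems~\ref{thm:gauss} and~\ref{thm:general}}\label{app:sample}

In each batch, independence gives $\E\|\widehat M_3-M_3\|_F^2\le V/m$. Take $m$ as in
Theorem~\ref{thm:general}. By Markov's inequality, with probability at least $8/9$,
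\[
\|\widehat M_3-M_3\|_F\le3\sqrt{V/m}\le\frac{(\epsilon/3)\lambda s^2}{1000\,r}.
\]
Call a list good if it has at most $r$ members and is within $\epsilon/3$ of $A$. By
Lemma~\ref{lem:moment} and Theorem~\ref{thm:robust}, the $k$ lists are good
independently, each with probability at least $2/3$. By Hoeffding's inequality, more
than half are good with probability at least $1-e^{-k/18}\ge1-\delta$.

In that case every good list qualifies as an output. Conversely, a qualifying list is
within $2\epsilon/3$ of a good one, because two majorities intersect. It is therefore
within $\epsilon$ of $A$. Procedure~\ref{proc:scan} never returns more than $r$
vectors, so Theorem~\ref{thm:general} follows.

For Gaussian input, the $d^3$ entries in~\eqref{eq:hermite} have fourth moments bounded
by an absolute constant. Cauchy--Schwarz on each entry gives
$V=O(d^3\sqrt{\E[y^4]})$, which proves Theorem~\ref{thm:gauss}. \qed

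\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $Z\sim\Nc(0,1)$. Two integrations by parts give
$\rho_j=\E[g'''(Z)]=\mathrm{Cov}(Z^2,g'(Z))$. This is negative, since $g'(z)$ strictly
decreases with $z^2$.

Put $\alpha=s\sqrt{2/3}$. We rotate a small equilateral triangle by an angle $\psi$:
\[
u_j(\psi)=\big(\sqrt{1-\alpha^2},\ \alpha\cos\psi_j,\ \alpha\sin\psi_j\big),
\qquad\psi_j=\psi+2\pi j/3,\quad j\in[3].
\]
Then $UU^\top=\Diag(3-3\alpha^2,\,s^2,\,s^2)$, so $s_{\min}(U)=s$. Write
$\inner{u_j(\psi),x}=z+\alpha\ell_j$, where $z=\sqrt{1-\alpha^2}\,x_1$ and
$\ell_j=x_2\cos\psi_j+x_3\sin\psi_j$. Neither $\sum_j\ell_j=0$ nor
$\sum_j\ell_j^2=\frac32(x_2^2+x_3^2)$ depends on $\psi$. With a dot for
$\partial/\partial\psi$, we thus have $\sum_j\dot\ell_j=\sum_j\ell_j\dot\ell_j=0$. As
$|g'''|\le2$, Taylor's theorem shows that $f_\psi(x)=\frac13\sum_jg(z+\alpha\ell_j)$
satisfies
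\[
|\dot f_\psi(x)|=\frac\alpha3\Big|\sum_j\big(g'(z+\alpha\ell_j)-g'(z)
-\alpha\ell_jg''(z)\big)\dot\ell_j\Big|\le\alpha^3\|x\|^3 .
\]
Let $\mathbb P_\psi$ be the law of one sample. Using $|f_0(x)|\le\tanh\|x\|$, we get
\[
\mathrm{KL}(\mathbb P_\psi\|\mathbb P_0)\le\chi^2(\mathbb P_\psi\|\mathbb P_0)
=\E\,\frac{(f_\psi-f_0)^2}{1-f_0^2}\le C_0\psi^2\alpha^6,
\qquad C_0:=\E\big[\|x\|^6\cosh^2\|x\|\big]<\infty .
\]
Now take $\psi=3\epsilon/\alpha<\pi/3$. For all $i,j$,
\[
\|u_i(\psi)-u_j(0)\|\ge2\alpha\sin(\psi/2)\ge3\alpha\psi/\pi>2\epsilon,
\qquad \|u_i(\psi)+u_j(0)\|\ge2\sqrt{1-\alpha^2}>2\epsilon .
\]
The successful outputs for the two models are therefore disjoint, so the laws of $n$
samples have total variation distance at least $1/3$. Pinsker's inequality gives
$\frac19\le\frac n2C_0\psi^2\alpha^6=2C_0\,n\,\epsilon^2s^4$. \qed

\section{Tensor Decomposition Method}\label{app:tensor}

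The method is shown in Procedure~\ref{proc:scan}. A leading eigenvector of a symmetric
matrix means a unit eigenvector whose eigenvalue has largest absolute value.

\floatname{algorithm}{Procedure}
\begin{algorithm}[ht]
\caption{Decomposition by testing slices}\label{proc:scan}
\begin{algorithmic}[1]
\REQUIRE Symmetric tensor $\hT$; parameters $r,\lambda,s,\epsilon$.
\STATE Set $\tau=\epsilon s/(1000r)$ and $\eta=\lambda s\tau$. Draw
$G\in\R^{4\times d}$ with independent $\Nc(0,1)$ entries.
\FOR{each $t$ in a $(\tau/\|G\|)$-net of the unit sphere of $\R^4$}
\STATE Look for $v\in\R^d$ such that
\begin{equation}\label{eq:test}
\|\hT(v)\|_F=1,\qquad
q_t(v):=\|Q_tG\,\hT(v)\|_F^2+36\eta^2\|v\|^2\le100\tau^2 .
\end{equation}
\STATE If there is one, take any such $v$ and record a leading eigenvector $\hat a_t$
of $\hT(v)$.
\ENDFOR
\RETURN a maximal set of recorded vectors with pairwise distances $D>2\epsilon/3$,
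truncated to $r$ members if it is larger.
\end{algorithmic}
\end{algorithm}

\paragraph{Remark: Computational Complexity: }
The test~\eqref{eq:test} is solvable exactly when the quadratic form
$q_t(v)-100\tau^2\|\hT(v)\|_F^2$ has a nonpositive eigenvalue. A corresponding
eigenvector has $\hT(v)\ne0$, because $q_t(v)>0$, and can be rescaled to a solution. A
normalized grid gives a net with $O((1+\|G\|/\tau)^3)$ points. The procedure thus solves
$O(d^{3/2}r^3/(\epsilon s)^3)$ symmetric $d\times d$ eigenvalue problems in expectation.

\begin{lemma}[A rank-one sketch forces a single component]\label{lem:key}
With probability at least $8/9$ over $G$, every unit vector $t\in\R^4$ has an index
$j(t)\in[r]$ such that all matrices $X=\sum_ic_iP_{a_i}$ satisfy
\begin{equation}\label{eq:key}
\big\|X-(\tr X)P_{a_{j(t)}}\big\|_F\le\frac{9r}{s}\,\|Q_tGX\|_F .
\end{equation}
\end{lemma}

\begin{proof}
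Put $z_i=Ga_i$. For $i\ne j$ we have $Q_{z_j}z_i=Q_{z_j}G\,Q_{a_j}a_i$, and the
Gaussian vector $G\,Q_{a_j}a_i$ is independent of $z_j$. By~\eqref{eq:sine},
$\|Q_{z_j}z_i\|^2$ is therefore distributed as $\frac12D(a_i,a_j)^2\chi_3^2$. Since
$\E[1/\chi^2_3]=1$, the variable
\[
K^2:=\sum_{i\ne j}\frac{D(a_i,a_j)^2}{\|Q_{z_j}z_i\|^2}
\]
has mean $2r(r-1)$. With probability at least $8/9$ we thus have $K^2\le18r^2$, and so
$2K\le9r$.

Let $j=j(t)$ minimize $D(z_j,t)$. Then $D(z_i,z_j)\le2D(z_i,t)$ for every $i$, which
by~\eqref{eq:sine} says that $\|Q_{z_j}z_i\|\le2\|Q_tz_i\|$. As $\tr X=\sum_ic_i$, the
triangle and Cauchy--Schwarz inequalities give
\[
\|X-(\tr X)P_{a_j}\|_F\le\sum_{i:\,i\ne j}|c_i|\,D(a_i,a_j)
\le2K\Big(\sum_ic_i^2\|Q_tz_i\|^2\Big)^{1/2}=2K\,\|Q_tGA\Diag(c)\|_F .
\]
Finally, $X=A\Diag(c)A^\top$, and $\|BA^\top\|_F\ge s\|B\|_F$ for every matrix $B$ with
$r$ columns.
\end{proof}

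\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Let $E=\hT-T$, so that $\|E\|_F\le\eta$. The sum $\sum_k\|GE(e_k)\|_F^2$ has mean
$4\|E\|_F^2$, so it is at most $36\eta^2$ with probability at least $8/9$. Then
Cauchy--Schwarz gives, for all $v$,
\begin{equation}\label{eq:noise}
\|E(v)\|_F\le\eta\|v\|,\qquad\|GE(v)\|_F\le6\eta\|v\|.
\end{equation}
With probability at least $7/9$, both \eqref{eq:key} and~\eqref{eq:noise} hold. We
assume them from now on.

\emph{Every recorded vector is near a component.}
Let $v$ pass the test at $t$, and put $a=a_{j(t)}$ and $\mu=\tr T(v)$.
By~\eqref{eq:test} and~\eqref{eq:noise}, $\|E(v)\|_F\le2\tau$ and
$\|Q_tG\,T(v)\|_F\le\sqrt{2q_t(v)}\le15\tau$. Applying~\eqref{eq:key} to $X=T(v)$,
\[
\|\hT(v)-\mu P_a\|_F\le2\tau+135\,r\tau/s\le\epsilon/7 .
\]
Since $\|\hT(v)\|_F=1$, it follows that $|\mu|\ge6/7$, and then that
$\|\hT(v)\|\ge5/7$. Hence
\[
\tfrac57\|Q_a\hat a_t\|\le\|Q_a\hT(v)\hat a_t\|
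=\|Q_a(\hT(v)-\mu P_a)\hat a_t\|\le\epsilon/7,
\]
and~\eqref{eq:sine} gives $D(\hat a_t,a_{j(t)})\le\sqrt2\,\epsilon/5<0.3\,\epsilon$.

\emph{Every component is near a recorded vector.}
Fix $i\in[r]$. The net contains a point $t$ with $\|Q_tGa_i\|\le\tau$. The vector
$v=\lambda_i^{-1}(A^+)^\top e_i$ has $T(v)=P_{a_i}$ by~\eqref{eq:slice}, and
$\eta\|v\|\le\eta/(\lambda s)=\tau$. By~\eqref{eq:noise},
\[
q_t(v)\le(\tau+6\tau)^2+36\tau^2=85\tau^2,\qquad\|\hT(v)\|_F\ge1-\tau\ge0.999 .
\]
So a multiple of $v$ passes the test, and some $\hat a_t$ is recorded.
Applying~\eqref{eq:key} to $X=P_{a_i}$ gives
$D(a_i,a_{j(t)})\le9r\tau/s<0.01\,\epsilon$. By the previous step,
$D(a_i,\hat a_t)<\epsilon/3$.

\emph{Removing duplicates.}
Each member of the maximal set is within $\epsilon/3$ of a component, and no two
members are that close to the same component. The set therefore has at most $r$
members and is not truncated. By maximality, each recorded vector is within
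$2\epsilon/3$ of a member, so each component is within $\epsilon$ of a member.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AGHKT} A.~Anandkumar, R.~Ge, D.~Hsu, S.~M.~Kakade and M.~Telgarsky. Tensor
decompositions for learning latent variable models. \emph{JMLR} 15, 2014.

\bibitem{AGJ} A.~Anandkumar, R.~Ge and M.~Janzamin. Guaranteed non-orthogonal tensor
decomposition via alternating rank-1 updates. arXiv:1402.5180.

\bibitem{BCMV} A.~Bhaskara, M.~Charikar, A.~Moitra and A.~Vijayaraghavan. Smoothed
analysis of tensor decompositions. \emph{STOC}, 2014. arXiv:1311.3651.

\bibitem{CL} A.~T.~Chaganty and P.~Liang. Spectral experts for estimating mixtures of
linear regressions. \emph{ICML}, 2013. arXiv:1306.3729.

\bibitem{CR} H.~Chen and L.~Rademacher. Overcomplete order-3 tensor decomposition,
blind deconvolution and Gaussian mixture models. arXiv:2007.08133.

\bibitem{ED} E.~Evert and L.~De Lathauwer. Guarantees for existence of a best canonical
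polyadic approximation of a noisy low-rank tensor. arXiv:2112.08283.

\bibitem{GVX} N.~Goyal, S.~Vempala and Y.~Xiao. Fourier PCA and robust tensor
decomposition. \emph{STOC}, 2014.

\bibitem{Harshman} R.~A.~Harshman. Foundations of the PARAFAC procedure. \emph{UCLA
Working Papers in Phonetics} 16, 1970.

\bibitem{HK} H.~He and D.~Kressner. A randomized algorithm for simultaneously
diagonalizing symmetric matrices by congruence. arXiv:2402.16557.

\bibitem{HS} D.~Hsu and S.~Sabato. Loss minimization and parameter estimation with heavy
tails. \emph{JMLR} 17, 2016.

\bibitem{JSA} M.~Janzamin, H.~Sedghi and A.~Anandkumar. Score function features for
discriminative learning: matrix and tensor framework. arXiv:1412.2863.

\bibitem{KP} J.~Kileel and J.~M.~Pereira. Subspace power method for symmetric tensor
decomposition. arXiv:1912.04007.

\bibitem{KS} P.~Koiran and S.~Saha. Undercomplete decomposition of symmetric tensors in
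linear time, and smoothed analysis of the condition number. arXiv:2403.00643.

\bibitem{LRA} S.~E.~Leurgans, R.~T.~Ross and R.~B.~Abel. A decomposition for three-way
arrays. \emph{SIAM J. Matrix Anal. Appl.} 14, 1993.

\bibitem{Moitra} A.~Moitra. \emph{Algorithmic Aspects of Machine Learning}. Cambridge
University Press, 2018.

\bibitem{Schmidt} R.~Schmidt. Multiple emitter location and signal parameter
estimation. \emph{IEEE Trans. Antennas Propag.} 34, 1986.

\bibitem{SJA} H.~Sedghi, M.~Janzamin and A.~Anandkumar. Provable tensor methods for
learning mixtures of generalized linear models. \emph{AISTATS}, PMLR 51:1223--1231,
2016. arXiv:1412.3046.

\bibitem{Stein} C.~Stein. A bound for the error in the normal approximation to the
distribution of a sum of dependent random variables. \emph{Proc. Sixth Berkeley
Symposium}, 1972.

\end{thebibliography}
\end{document}
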